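\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate,tcolorbox}
\usepackage[centering]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inr}[1]{\left\langle #1 \right\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}
\numberwithin{equation}{section}

\begin{document}

\title[The threshold in the uniform DKW inequality]{The threshold in the uniform Dvoretzky-Kiefer-Wolfowitz inequality for general classes of functions}
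\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the classes of functions that are indexed by a metric space $(T,d)$, have $\psi_\alpha$ increments, and whose distribution functions have modulus of continuity $\omega$. For every $(T,d)$, every $\alpha>0$, every concave $\omega$ and every sample size $m$, we determine the worst error in the uniform Dvoretzky-Kiefer-Wolfowitz inequality up to a constant factor.

This sharpens and extends a theorem of Bartl and Mendelson, which covers $\alpha=1$ and bounded densities, and gives a squared error of order $\frac{\gamma_1}{m}\log^2(\frac{em}{\gamma_1})$. It also shows that a bound expressed through $\gamma_1$ alone needs the full factor $\log^2$. For linear functionals of a subexponential random vector we lower that factor to $\log^{3/2}$, and prove that the exponent $3/2$ is optimal.
\end{abstract}

\maketitle

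\section{Introduction}

The empirical distribution function $F_m$ of $m$ independent observations approximates the true distribution function $F$ at a rate that does not depend on $F$. This is the Dvoretzky-Kiefer-Wolfowitz (DKW) inequality \cite{DKW}, whose sharp form is due to Massart \cite{Massart}.

\begin{theorem}
If $\Delta>0$, then $\P(\|F_m-F\|_{L_\infty}>\sqrt\Delta)\leq 2\exp(-2\Delta m)$.
\end{theorem}

We study what happens when one sample has to serve many random variables. Let $X,X_1,\dots,X_m$ be independent with law $\mu$, and let $\P_m$ be the empirical measure of $X_1,\dots,X_m$. For a class $\mathcal H$ of real functions, write $F_h(t)=\P(h(X)\leq t)$, $F_{m,h}(t)=\P_m(h(X)\leq t)$ and
\[ Z_m(\HH)=\sup_{h\in\HH}\|F_{m,h}-F_h\|_{L_\infty}. \]
All classes and index sets are taken to be countable.

\begin{tcolorbox}
\begin{question}\label{qu}
Suppose that one knows the metric structure of $\HH$, the tail behaviour of its increments, and a small ball estimate. Which sample sizes guarantee that $Z_m(\HH)$ is at most of order $\eps$?
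\end{question}
\end{tcolorbox}

\subsection{The current state of the art}

A sequence of subsets $(T_s)_{s\geq0}$ of a metric space $(T,d)$ is \emph{admissible} if $|T_0|=1$ and $|T_s|\leq 2^{2^s}$. Talagrand's functionals \cite{TalBook} are
\[ \gamma_\alpha(T,d)=\inf_{(T_s)}\sup_{x\in T}\sum_{s\geq 0}2^{s/\alpha}d(x,T_s). \]
If no metric is mentioned, we use the $L_2$ distance for functions and the Euclidean one for vectors. Call $\HH$ \emph{$\alpha$-regular}, with constants $L,D\geq 1$, if every $h(X)$ has mean zero, variance one and a density bounded by $D$, and
\[ \|h-h'\|_{L_p}\leq Lp^{1/\alpha}\|h-h'\|_{L_2}\qquad\text{for } h,h'\in\HH\cup\{0\}\text{ and } p\geq1. \]
To the best of our knowledge, the strongest answer to Question \ref{qu} so far is the main result of Bartl and Mendelson \cite{BM}.

\begin{theorem}[\cite{BM}]\label{thm:BM}
Let $\HH$ be $1$-regular, with $m\geq\gamma_1(\HH)\geq1$. If
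\[ \Delta\geq c_1\frac{\gamma_1(\HH)}{m}\log^2\left(\frac{em}{\gamma_1(\HH)}\right), \]
then $Z_m(\HH)\leq\sqrt\Delta$ with probability at least $1-2\exp(-c_2\Delta m)$. The constants depend only on $L$ and $D$.
\end{theorem}

The accompanying lower bound, from \cite{BMgauss}, is of Sudakov type and leaves a logarithmic gap. It does not decide whether any logarithm is needed, or whether $\gamma_1$ is exactly the right parameter. Moreover, Theorem \ref{thm:BM} gains nothing from lighter tails, and does not apply to heavier tails or to unbounded densities.

\subsection{General classes of functions}

Fix a metric space $(T,d)$, a number $\alpha>0$, and a concave increasing bijection $\omega$ of $[0,\infty)$.

\begin{assumption}\label{ass}
There are $L,D\geq 1$ such that the class $\HH=\{h_x:x\in T\}$ satisfies
\begin{enumerate}[(a)]
\item $\|h_x-h_y\|_{L_p}\leq Lp^{1/\alpha}d(x,y)$ for $x,y\in T$ and $p\geq1$;
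\item $\P(h_x(X)\in[t,t+a])\leq D\omega(a)$ for $x\in T$, $t\in\R$ and $a\geq0$.
\end{enumerate}
\end{assumption}

The setting of Theorem \ref{thm:BM} is contained in the case $\alpha=1$, $\omega(a)=a$.

For $u\in(0,1]$ set
\[ r(u)=\omega^{-1}(u)\qquad\text{and}\qquad \tau(u)=\frac{r(u)}{\log^{1/\alpha}(e/u)}, \]
put $\tau(0)=0$, and define
\[ \rho(x,y)=\tau^{-1}\big(\min\{d(x,y),\tau(1)\}\big). \]
The ratios $r(u)/u$ and $\tau(u)/u$ are non-decreasing. Hence $\rho$ is a non-decreasing subadditive function of $d$, and so it is a metric. If $\omega(a)=a$, then $\rho\sim d\log^{1/\alpha}(e/d)$ at small distances. Next, let $\beta=\min\{\alpha,1\}$ and $\phi(a)=\min\{a,a^\beta\}$, and set
\[ \gamma^*_\alpha(T,d)=\inf_{(T_s)}\sup_{x\in T}\sum_{s\geq0}\phi\big(2^{s/\alpha}d(x,T_s)\big). \]
Thus $\gamma_\alpha^*\leq\gamma_\alpha$, with equality when $\alpha\geq1$.

\begin{definition}
For $\eps\in(0,1)$, the \emph{global} and \emph{local complexities} of $T$ are
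\begin{align*}
\Gamma(\eps)&=\sup\big\{\gamma_2(S,\sqrt\rho)^2 : S\subset T\text{ finite},\ \rho(x,y)\geq\eps\text{ for distinct }x,y\in S\big\},\\
\Lambda(\eps)&=\sup\big\{\gamma_\alpha^*\big(B,d/r(\eps)\big)^{\alpha/\beta} : B\subset T\text{ finite},\ {\rm diam}(B,d)\leq 2r(\eps)\big\}.
\end{align*}
The \emph{critical sample size} is
\[ M(\eps)=\frac{1+\Gamma(\eps)}{\eps^2}+\frac{\Lambda(\eps)}{\eps}. \]
\end{definition}

Our main result answers Question \ref{qu} for every metric space.

\begin{tcolorbox}
\begin{theorem}\label{thm:main}
Let $\eps\in(0,1)$.
\begin{enumerate}[(i)]
\item If $m\geq M(\eps)$ and $\HH$ satisfies Assumption \ref{ass}, then $\E Z_m(\HH)\leq c_1\eps$, where $c_1=c_1(\alpha,L,D)$. Moreover, for every $\Delta>0$, with probability at least $1-\exp(-2\Delta m)$,
\[ \sup_{h\in\HH}\|F_{m,h}-F_h\|_{L_\infty}\leq c_1\eps+\sqrt\Delta. \]
\item If $m<M(\eps)$, then some class $\HH$ indexed by $T$ satisfies Assumption \ref{ass} and $\E Z_m(\HH)\geq c_2\eps$. Here $L$, $D$ and $c_2>0$ depend only on $\alpha$.
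\end{enumerate}
If $T\subset S^{n-1}$, $\omega(a)=a$ and $\alpha\leq2$, the class in (ii) can be chosen to be $\alpha$-regular, with $\|h_x-h_y\|_{L_2}\sim\|x-y\|_2$.
\end{theorem}
\end{tcolorbox}

Part (ii) concerns the worst class with the given geometry; a particular class may behave better.

To compare with Theorem \ref{thm:BM}, put
\[ M_\alpha(\gamma,\eps)=\begin{cases}\gamma\,\eps^{-2}&\text{if }\alpha<1,\\ \gamma\,\eps^{-2}\log^2(e/\eps)&\text{if }\alpha=1,\\ \gamma^\alpha\eps^{-1-\alpha}\log(e/\eps)&\text{if }\alpha>1.\end{cases} \]

\begin{corollary}\label{cor}
Let $\omega(a)=a$ and $\gamma\geq1$. There are positive constants $c_1,\dots,c_4$, depending only on $\alpha$, with these properties.
\begin{enumerate}[(i)]
\item If $\gamma_\alpha(T,d)\leq\gamma$, then $M(\eps)\leq c_1M_\alpha(\gamma,\eps)$.
\item If $\eps\leq c_2$, there are $n$ and a finite set $T\subset S^{n-1}$ with $\gamma_\alpha(T)\leq c_3\gamma$ and $M(\eps)\geq c_4M_\alpha(\gamma,\eps)$.
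\end{enumerate}
\end{corollary}

Taking $\alpha=1$ and $\eps$ a small multiple of $\sqrt\Delta$, part (i) and Theorem \ref{thm:main} give Theorem \ref{thm:BM}. Part (ii) yields $1$-regular classes with $\gamma_1(\HH)\lesssim\gamma$ and $\E Z_m(\HH)\gtrsim\sqrt{\gamma/m}\,\log(em/\gamma)$ whenever $m/\gamma$ is large. Therefore \emph{the factor $\log^2$ in Theorem \ref{thm:BM} cannot be reduced}, and a better bound for general classes requires a different parameter.

\begin{remark}
Here are three situations in which Theorem \ref{thm:main} gives more than Theorem \ref{thm:BM}.
\begin{enumerate}[(a)]
\item Suppose that a $1$-regular class has covering numbers at most $\exp(k\delta^{-q})$ at every scale $\delta\leq1$, where $k\geq1$ and $0<q<1$. Entropy integrals give $M(\eps)\leq c(q)k/\eps^2$, with no logarithm.
\item For subgaussian increments, $\gamma_1$ may be replaced by $\gamma_2^2$ at the cost of a factor $1/\eps$. A cap of radius $n^{-1/2}$ in $S^{n-1}$ has $\gamma_2\sim1$ and $\gamma_1\sim\sqrt n$. At fixed accuracy, the required sample size drops from $\sqrt n$ to a constant.
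\item Heavier tails and unbounded densities are allowed. By \cite{CW}, variance one polynomials of degree $q$ in a log-concave vector satisfy Assumption \ref{ass} with the $L_2$ distance, $\alpha=1/q$ and $\omega(a)=a^{1/q}$. This is consistent with the counterexamples in \cite{BM}, which concern bounds in terms of $\gamma_1$.
\end{enumerate}
\end{remark}

\subsection{Linear functionals}

The principal example in \cite{BM} is $\HH=\{\inr{\cdot,x}:x\in A\}$, where $A\subset S^{n-1}$ and $X$ is an isotropic subexponential vector whose marginals have bounded densities. There the moment condition holds on the whole linear span of $\HH$. This extra information is worth exactly half a power of the logarithm.

\begin{tcolorbox}
\begin{theorem}\label{thm:lin}
Let $1\leq\alpha\leq2$ and $m\geq\gamma\geq1$, and set
\[ \Delta_0=\frac{\gamma}{m}\log^{\frac12+\frac1\alpha}\left(\frac{em}{\gamma}\right). \]
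\begin{enumerate}[(i)]
\item Let $\HH$ be $\alpha$-regular with $\gamma_1(\HH)\leq\gamma$, and suppose that
\begin{equation}\label{eq:span}
\|f\|_{L_p}\leq Lp^{1/\alpha}\|f\|_{L_2}\quad\text{for } f\in{\rm span}(\HH)\text{ and }p\geq1.
\end{equation}
If $\Delta\geq c(L,D)\Delta_0$, then $Z_m(\HH)\leq\sqrt\Delta$ with probability at least $1-\exp(-\Delta m)$.
\item If $m/\gamma$ exceeds an absolute constant, there are an isotropic vector $X$ in some $\R^n$ and $A\subset S^{n-1}$ with $\gamma_1(A)\lesssim\gamma$, such that the linear functionals indexed by $A$ satisfy $\E Z_m\gtrsim\sqrt{\Delta_0}$. All marginals $\inr{X,x}$, $x\in S^{n-1}$, satisfy \eqref{eq:span} and have densities bounded by $D$, with absolute constants $L$ and $D$.
\end{enumerate}
\end{theorem}
\end{tcolorbox}

Thus the optimal exponent of the logarithm is $2$ for general classes, $3/2$ for subexponential vectors and $1$ for subgaussian vectors.

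\subsection{Related literature, structure, and notation}

\emph{Related literature:} The closest work is \cite{BM}; see Section \ref{sec:diff}. It was preceded by \cite{LM} and by the gaussian case \cite{BMgauss}. The more recent article \cite{BMmarg} obtains $\gamma_2$ bounds for the Wasserstein distance rather than the $L_\infty$ distance. Kuelbs, Kurtz and Zinn \cite{KKZ} prove a central limit theorem for sub-level sets, under a hypothesis on suprema of increments over balls. The combination of a net with a local complexity, and the rate $\gamma_2^2/\eps^3$, are known for gaussian hyperplane tessellations \cite{OR,DMS,DS}. Seeking the worst process with prescribed increments is in the tradition of \cite{Tal90}.

\emph{Structure:} Section \ref{sec:overview} outlines the arguments. The upper bounds are proved in Section \ref{sec:upper} and the lower bounds in Section \ref{sec:lower}. The appendix contains a version of the majorizing measures theorem.

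\emph{Notation:} Constants $c,c',\dots$ and those implicit in $\lesssim$ and $\sim$ may depend on $\alpha,L,D$, but not on $T,\omega,m,\eps$. We write $\ell=\log(e/\eps)$. A family of sets carries the metric $\mu(C\triangle C')^{1/2}$. The inequalities of Bernstein and Chernoff, symmetrization and the bounded differences inequality can be found in \cite{BLM}.

\section{Proof overview}\label{sec:overview}

The two complexities correspond to two different sources of error.

\vspace{0.5em}\noindent
\emph{Step 1:} Large scales. The sub-level sets of $h_x$ and $h_y$ differ by a set of measure at most $c\rho(x,y)$. As long as $\rho\geq\eps$, the fluctuations are of gaussian type, and chaining leads to $\Gamma(\eps)$.

\vspace{0.5em}\noindent
\emph{Step 2:} Small scales. A function close to the net can have a much larger error than its net point only if $\eps m$ of its sample values are displaced by more than $r(\eps)$. The condition $\Lambda(\eps)\leq\eps m$ prevents this.

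\vspace{0.5em}\noindent
\emph{Step 3:} Linear spaces. The logarithm in $\rho$ is attained when $h_x-h_y$ is atypically large exactly where $h_x$ is near the threshold. Under \eqref{eq:span}, only a few orthogonal directions can behave in this way on a given event. They can be discretized at negligible cost, which saves a factor $\log^{1/2}$.

\vspace{0.5em}\noindent
\emph{Step 4:} Lower bounds. If one of the complexities is large, then $T$ contains a large tree. We attach independent random variables to its vertices so as to produce the error of Step 1 or of Step 2. The construction is then extended to all of $T$ without destroying the small ball estimate.

\subsection{Differences between this article and \cite{BM}}\label{sec:diff}

The split into Steps 1 and 2, inequality \eqref{eq:pert} and the idea of Lemma \ref{lem:sym} come from \cite{BM}. For $\alpha=1$, a sum like the one in $\Gamma$ appears inside that proof before being estimated by $\gamma_1$. We avoid its union bound over thresholds by refining the thresholds along the chain, as in \cite{KKZ}. At small scales we localize, remove a logarithm, and treat every $\alpha$.

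Steps 3 and 4 use other tools. The eigenvalue estimate in Step 3 is in the spirit of Chang's lemma \cite{Chang}, and the iteration is a perceptron-type argument \cite{Nov}. The trees are obtained by Talagrand's method \cite{Tal92}. Moving sample points across a threshold is used at a single scale in \cite{BM,DMS}; here it has to be done along an arbitrary tree.

\section{Proofs of the upper bounds}\label{sec:upper}

\subsection{Preliminary estimates}

We use two standard facts. A finite subset $S$ of $T$ satisfies $\gamma_\alpha(S)\leq2\gamma_\alpha(T)$. If its points are $\eta$-separated, then
\begin{equation}\label{eq:sud}
\eta\log^{1/\alpha}|S|\lesssim\gamma_\alpha(S).
\end{equation}
The function $\phi$ is increasing and subadditive, and $\phi(\lambda a)\leq\max\{\lambda,\lambda^\beta\}\phi(a)$. For $w\in\R^k$ and $\|w\|_\alpha=(\sum_i|w_i|^\alpha)^{1/\alpha}$,
\begin{equation}\label{eq:phi}
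\sum_{i=1}^k\min\{1,|w_i|\}\leq k^{1-\beta/\alpha}\phi(\|w\|_\alpha).
\end{equation}
For $\alpha\geq1$ this is H\"older's inequality. For $\alpha<1$, the left side is at most $\|w\|_\alpha^\alpha$, and also at most $\|w\|_1\leq\|w\|_\alpha$.

Outside the event $\{|h_x-h_y|\geq a\}$, the set $\{h_x\leq t\}$ lies between $\{h_y\leq t-a\}$ and $\{h_y\leq t+a\}$. Hence, as in \cite[Lemma 3.1]{BM},
\begin{equation}\label{eq:pert}
\|F_{m,h_x}-F_{h_x}\|_{L_\infty}\leq\|F_{m,h_y}-F_{h_y}\|_{L_\infty}+[\P+\P_m](|h_x-h_y|\geq a)+D\omega(2a).
\end{equation}
Finally, concavity gives $\omega(\lambda r(u))\leq\lambda u$ for $\lambda\geq1$.

\begin{lemma}\label{lem:sym}
If $u\in(0,1]$ and $d(x,y)\leq\tau(u)$, then $\P(|h_x-h_y|\geq eLr(u))\leq u$. Moreover, for all $x,y\in T$ and $t\in\R$,
\[ \mu\big(\{h_x\leq t\}\triangle\{h_y\leq t\}\big)\lesssim\rho(x,y). \]
\end{lemma}

\begin{proof}
With $p=\log(e/u)$ we have $\|h_x-h_y\|_{L_p}\leq Lr(u)$, so the first claim is Markov's inequality. For the second, we may suppose that $u=\rho(x,y)\in(0,1)$. On the symmetric difference, either $|h_x-h_y|\geq eLr(u)$ or $|h_x-t|\leq eLr(u)$. Its measure is therefore at most $u+2eLDu$.
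\end{proof}

\subsection{Setting up the chaining argument}

Both upper bounds will follow from the next statement. Until it is proved, constants may also depend on $K$.

\begin{proposition}\label{prop}
Let $T$ be finite, let $\HH$ satisfy Assumption \ref{ass}, and let $\eps\in(0,1)$ with $\eps^2m\geq1$. Let $S\subset T$ and $\pi\colon T\to S$ satisfy $d(x,\pi x)\leq\tau(\eps)$ for all $x$. Suppose that for some $K\geq1$:
\begin{enumerate}[(A)]
\item $\log|S|\leq K\eps m$ and $\Lambda(\eps)\leq K\eps m$;
\item there are families $\CC_s$ of measurable sets with $\log|\CC_s|\leq K2^s$, such that every set $C=\{h_x\leq t\}$ with $x\in S$ satisfies
\[ \sum_{s\geq0}\sqrt{2^se_s(C)}\leq K\eps\sqrt m,\qquad\text{where } e_s(C)=\min_{C'\in\CC_s}\mu(C\triangle C'). \]
\end{enumerate}
Then $\E Z_m(\HH)\lesssim\eps$.
\end{proposition}

We first deal with the net.

\begin{lemma}\label{lem:net}
In the setting of Proposition \ref{prop}, $\E\max_{x\in S}\|F_{m,h_x}-F_{h_x}\|_{L_\infty}\lesssim\eps$.
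\end{lemma}

\begin{proof}
The distribution functions are continuous. Let $\CC$ contain, for each $x\in S$ and each integer $1\leq i<1/\eps$, one sub-level set of $h_x$ of measure $i\eps$. By monotonicity, the maximum in the lemma is at most $\eps+\max_{C\in\CC}|\P_m(C)-\mu(C)|$. Also $\log|\CC|\leq\log|S|+1/\eps\lesssim\eps m$.

Let $s_0$ be the first integer with $2^{s_0}\geq\eps m$. For $C\in\CC$ put $C_{-1}=\emptyset$ and $C_{s_0}=C$, and for $0\leq s<s_0$ let $C_s\in\CC_s$ attain $e_s(C)$. There are at most $\exp(c2^s)$ pairs $(C_{s-1},C_s)$. Apply Bernstein's inequality and the union bound. For every $u\geq c'$, with probability at least $1-e^{-u}$, all the pairs with $0\leq s\leq s_0$ satisfy
\[ \big|(\P_m-\mu)(C_s)-(\P_m-\mu)(C_{s-1})\big|\lesssim\sqrt{\frac{u2^s\mu(C_s\triangle C_{s-1})}{m}}+\frac{u2^s}{m}. \]
By (B), the sum over $s$ is at most $cu(m^{-1/2}+\eps+2^{s_0}/m)\lesssim u\eps$. Integrating in $u$ completes the proof.
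\end{proof}

\subsection{Controlling the displacement from the net}

\begin{lemma}\label{lem:end}
In the setting of Proposition \ref{prop}, there is a constant $R\geq eL$ such that, with probability at least $1-\eps$,
\[ \max_{x\in T}\P_m\big(|h_x-h_{\pi x}|\geq Rr(\eps)\big)\leq\eps. \]
\end{lemma}

\begin{proof}
Write $r=r(\eps)$ and $k=\lceil\eps m\rceil$, and let $s_1$ be the first integer with $2^{s_1}\geq k\ell$. Each fibre $B$ of $\pi$ has diameter at most $2r\ell^{-1/\alpha}\leq2r$. Fix an optimal admissible sequence $(B_s)$ for $\gamma_\alpha^*(B,d/r)$, with $B_s=B$ for large $s$.

For $x\in B$ set $x_{s_1}=\pi x$, and for $s>s_1$ let $x_s$ be a nearest point to $x$ in $B_s$. Put $a_s=2^{s/\alpha}d(x_s,x_{s+1})/r$. The choice of $s_1$ gives $a_{s_1}\leq(2k)^{1/\alpha}$. Hence, by (A),
\begin{equation}\label{eq:as}
\sum_{s\geq s_1}\phi(a_s)\leq(2k)^{\beta/\alpha}+2\gamma_\alpha^*(B,d/r)\lesssim k^{\beta/\alpha}.
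\end{equation}

Let $v_s=h_{x_{s+1}}-h_{x_s}$. If $x_s\neq x_{s+1}$, then Assumption \ref{ass}(a) and the exponential series give $\E\exp\big((|v_s|/cd(x_s,x_{s+1}))^\alpha\big)\leq e$. So for a fixed $I\subset\{1,\dots,m\}$ with $|I|=k$, and for $u>0$,
\[ \P\Big(\|(v_s(X_i))_{i\in I}\|_\alpha>cu^{1/\alpha}d(x_s,x_{s+1})\Big)\leq e^{k-u}. \]
There are at most $e^{k\ell}$ sets $I$, and at most $|S|\,2^{3\cdot2^s}$ pairs $(x_s,x_{s+1})$. For $s\geq s_1$, both numbers are at most $\exp(c2^s)$. Take $u$ to be a large multiple of $2^s$. With probability at least $1-e^{-k}\geq1-\eps$, we obtain $\|(v_s(X_i))_{i\in I}\|_\alpha\leq c'ra_s$ for all $x$, $s$ and $I$.

On that event, \eqref{eq:phi} and \eqref{eq:as} show that for $R\geq1$,
\[ \sum_{i\in I}\min\left\{1,\frac{|h_x(X_i)-h_{\pi x}(X_i)|}{Rr}\right\}\leq k^{1-\beta/\alpha}\sum_{s\geq s_1}\phi\left(\frac{c'a_s}{R}\right)\leq c''R^{-\beta}k. \]
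Choose $R\geq eL$ with $c''R^{-\beta}<1$. Then no $k$ indices can all satisfy $|h_x(X_i)-h_{\pi x}(X_i)|\geq Rr$, and $k-1\leq\eps m$.
\end{proof}

\subsection{Putting everything together}

\begin{proof}[Proof of Proposition \ref{prop}]
Apply \eqref{eq:pert} with $y=\pi x$ and $a=Rr(\eps)$. Take the maximum over $x$ and then expectations, and use Lemmas \ref{lem:sym}, \ref{lem:net} and \ref{lem:end}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Passing to a subset does not increase $M(\eps)$, so by monotone convergence we may assume that $T$ is finite. Let $S$ be a maximal $\eps$-separated set for $\rho$. Every point of $T$ is within $d$-distance $\tau(\eps)$ of $S$. By \eqref{eq:sud}, $\eps\log|S|\lesssim\Gamma(\eps)\leq\eps^2m$, and (A) follows.

Let $(S_s)$ be optimal for $\gamma_2(S,\sqrt\rho)$. Let $\CC_s$ consist of the empty set and, for each $y\in S_s$ and $0<i<4^s$, one sub-level set of $h_y$ of measure $i4^{-s}$. Then $\log|\CC_s|\lesssim2^s$. By Lemma \ref{lem:sym},
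\[ e_s(\{h_x\leq t\})\lesssim\rho(x,S_s)+4^{-s}. \]
The sum in (B) is therefore at most $c(\sqrt{\Gamma(\eps)}+1)\lesssim\eps\sqrt m$, and Proposition \ref{prop} gives $\E Z_m(\HH)\lesssim\eps$.

Changing one $X_i$ changes $Z_m(\HH)$ by at most $1/m$. The probability estimate follows from the bounded differences inequality.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}(i)]
We have $\Lambda(\eps)\leq(2\gamma/\eps)^{\alpha/\beta}$, which suffices in all three cases.

Let $S$ be as in the definition of $\Gamma(\eps)$, and let $(S_s)$ be optimal for $\gamma_\alpha(S,d)$. Fix $x\in S$, and write $\delta_s=d(x,S_s)$ and $\rho_s=\rho(x,S_s)$. Then $\sum_s2^{s/\alpha}\delta_s\leq2\gamma$ and $\tau(\rho_s)\leq\delta_s$. Each $\rho_s$ is either $0$ or at least $\eps$. Hence
\[ \rho_s\leq\min\{1,\delta_s\ell^{1/\alpha}\},\qquad\text{and}\qquad\rho_s=0\ \text{ if }\ 2^s>(2\gamma/\eps)^\alpha\ell. \]
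It remains to bound $\Sigma=\sum_s\sqrt{2^s\rho_s}$.

If $\alpha>1$, insert $\delta_s\leq2\gamma2^{-s/\alpha}$. The resulting geometric series is comparable to its last term, so $\Sigma^2\lesssim\gamma^\alpha\eps^{1-\alpha}\ell$.

If $\alpha=1$, the terms with $2^s\leq\gamma$ contribute at most $c\sqrt\gamma$. At most $c\ell$ other terms are non-zero, and the Cauchy-Schwarz inequality gives $\Sigma^2\lesssim\gamma\ell^2$.

If $\alpha<1$, let $\kappa=(1+\alpha)/2$. Since $\tau(u)\gtrsim u^{1/\kappa}$, we have $\rho_s\lesssim\delta_s^\kappa\lesssim\gamma2^{-s\kappa/\alpha}$. As $\kappa>\alpha$, this gives $\Sigma^2\lesssim\gamma$.
\end{proof}

\subsection{Linear spaces---proof of Theorem \ref{thm:lin}(i)}

As before, we may assume that $\HH$ is finite. Let $V={\rm span}(\HH)$, with the $L_2$ inner product, and set $\theta=\frac1\alpha-\frac12$.

\begin{lemma}\label{lem:spec}
Let $\delta\in(0,1]$ and $q=\lceil2\log(e/\delta)\rceil$, and let $w$ be a function with values in $[\delta,2]$. The sum of the $q$ largest eigenvalues of the quadratic form $Q(v)=\E wv^2/\E w$ on $V$ is at most $q\lambda$, where $\lambda=cL^2q^{2\theta}$ and $c\geq1$ is an absolute constant.
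\end{lemma}

If $\dim V<q$, all the eigenvalues are taken, here and below.

\begin{proof}
Let $(f_i)$ be the corresponding orthonormal eigenfunctions and put $\Psi=\sum_if_i^2$. Let $g_1,g_2,\dots$ be independent standard gaussian variables, independent of $X$. Integrating in the two possible orders and using \eqref{eq:span},
\[ \E|g_1|^q\cdot\E\Psi^{q/2}=\E\Big|\sum_ig_if_i(X)\Big|^q\leq(Lq^{1/\alpha})^q\,\E\Big(\sum_{i\leq q}g_i^2\Big)^{q/2}\leq(c'Lq^{1/\alpha}\sqrt q)^q. \]
Since $\|g_1\|_{L_q}\sim\sqrt q$, we get $\|\Psi\|_{L_{q/2}}\leq c''L^2q^{2/\alpha}$. By Jensen's inequality for the measure with density $w/\E w$,
\[ \sum_iQ(f_i)=\frac{\E w\Psi}{\E w}\leq\left(\frac2\delta\right)^{2/q}\|\Psi\|_{L_{q/2}}\leq ec''L^2q^{1+2\theta}.\qedhere \]
\end{proof}

Lemma \ref{lem:sym} approximates the sub-level sets in a ball of radius $\delta$ with error $\delta\log^{1/\alpha}(e/\delta)$. The next lemma lowers the exponent to $\theta$, using few approximating sets.

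\begin{lemma}\label{lem:cover}
For $h_0\in\HH$ and $\delta\in(0,1]$ there is a family of sets $\mathcal D(h_0,\delta)$ with $\log|\mathcal D(h_0,\delta)|\lesssim\log^2(e/\delta)$ and the following property. If $h\in\HH$, $\|h-h_0\|_{L_2}\leq\delta$ and $t\in\R$, then some $C\in\mathcal D(h_0,\delta)$ satisfies
\[ \mu(\{h\leq t\}\triangle C)\lesssim\delta\log^\theta(e/\delta). \]
\end{lemma}

\begin{proof}
By the density bound and Chebyshev's inequality, it is enough to treat $t\in\delta\mathbb Z$ with $|t|\leq2/\delta$. There are at most $5/\delta^2$ such values; fix one of them. Take $q$ and $\lambda$ from Lemma \ref{lem:spec}, and set $a=2\delta\sqrt\lambda$. For $z\in V$ define
\[ w_z=\frac{a^2}{a^2+(z-t)^2}. \]
Let $Q_z$ be the quadratic form associated with $w=w_z+\delta$, and fix orthonormal eigenfunctions $f_{z,i}$ for its $q$ largest eigenvalues.

Given $h$, start from $z=h_0$. If $|\inr{h-z,f_{z,i}}|>\delta/\sqrt q$ for some $i$, replace $z$ by $z\pm(\delta/\sqrt q)f_{z,i}$, with the sign of that inner product, and repeat. Each move reduces $\|h-z\|_{L_2}^2$ by more than $\delta^2/q$, so there are fewer than $q$ moves. At each point at most $2q$ moves are available, and the list of them does not depend on $h$. Thus the final point $z$ belongs to a fixed set of cardinality at most $(2q+1)^q$. Let $\mathcal D(h_0,\delta)$ consist of the resulting sets $\{z\leq t\}$.

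Let $z$ be the final point for $h$, and put $v=h-z$. Then $\|v\|_{L_2}\leq\delta$ and $|\inr{v,f_{z,i}}|\leq\delta/\sqrt q$ for all $i$. By Lemma \ref{lem:spec}, the top eigenvalues have sum at most $q\lambda$, and so each remaining one is at most $\lambda$. Therefore $Q_z(v)\leq2\lambda\delta^2=a^2/2$, which gives
\begin{equation}\label{eq:good}
\E w_z\frac{v^2}{a^2}\leq\frac12(\E w_z+\delta).
\end{equation}

We have no density bound for $z$, but we can borrow that of $h$. On $\{|v|\leq a\}$ we have $w_z\leq3w_h$, and $\E w_h\leq\pi Da$. Hence $\E w_z\leq3\pi Da+\E w_zv^2/a^2$, and \eqref{eq:good} yields $\E w_z\leq6\pi Da+\delta$.

On $\{h\leq t\}\triangle\{z\leq t\}$ we have $|v|\geq|z-t|$, and so $w_z(1+v^2/a^2)\geq1$. By \eqref{eq:good}, this set has measure at most $\frac32\E w_z+\frac\delta2\lesssim\delta q^\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lin}(i)]
We may assume that $m/\gamma$ is large, since otherwise the constant can be chosen to force $\Delta\geq1$. Set $\eps=\sqrt{\Delta_0}$, so that $\eps^2m\geq1$ and $\eps^2m\sim\gamma\ell^{1+\theta}$.

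The class is $1$-regular. We apply Proposition \ref{prop} with tail exponent $1$ and $\omega(a)=a$, for which $\tau(\eps)=\eps/\ell$. Let $S$ be a maximal $\eps/\ell$-separated subset of $\HH$ in $L_2$. Then $\log|S|\lesssim\gamma\ell/\eps$ and $\Lambda(\eps)\lesssim\gamma/\eps$, so (A) holds.

Let $(S_s)$ be optimal for $\gamma_1(S)$. Let $\CC_s$ be the union of the families $\mathcal D(h_0,2^{-j})$ over $h_0\in S_s$ and $0\leq j\leq2s$. Then $\log|\CC_s|\lesssim2^s+(s+1)^2\lesssim2^s$. For $h\in S$, the distance $\delta_s$ from $h$ to $S_s$ is either $0$ or at least $\eps/\ell$. Using Lemma \ref{lem:cover} with the smallest available radius $2^{-j}\geq\delta_s$, or the trivial bound if $\delta_s>1$,
\[ e_s(\{h\leq t\})\lesssim\min\{1,\delta_s\ell^\theta\}+(s+1)4^{-s}. \]
We have $\sum_s2^s\delta_s\lesssim\gamma$, so at most $c\ell$ indices satisfy both $2^s>\gamma$ and $\delta_s\neq0$. By the Cauchy-Schwarz inequality, the sum in (B) is at most $c(\sqrt\gamma+\sqrt{\gamma\ell^{1+\theta}})\lesssim\eps\sqrt m$.

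Thus $\E Z_m(\HH)\lesssim\sqrt{\Delta_0}$, and the bounded differences inequality completes the proof.
\end{proof}

\section{On the optimality of the bounds}\label{sec:lower}

\subsection{Preliminary estimates}

Let $(\sigma_i)$ be independent random signs. For a family of sets $\CC$, put
\[ \mathcal R_m(\CC)=\E\sup_{C\in\CC}\Big|\frac1m\sum_{i=1}^m\sigma_i1_C(X_i)\Big|. \]
Let $\CC_\HH$ be the family of all sub-level sets of a class with continuous distribution functions. Symmetrization gives $\frac12\E Z_m\leq\mathcal R_m(\CC_\HH)\leq2\E Z_m+m^{-1/2}$. Looking at the median of one function gives $\E Z_m\gtrsim m^{-1/2}$. Therefore
\begin{equation}\label{eq:rad}
\E Z_m(\HH)\sim\mathcal R_m(\CC_\HH)\gtrsim m^{-1/2}.
\end{equation}

We need the theorem of Bednorz and Lata{\l}a \cite{BL}: if $V\subset\R^m$ and $b=\E\sup_{v\in V}\sum_i\sigma_iv_i$, then $V\subset V_1+V_2$, where $\sup_{v\in V_1}\|v\|_1\leq c_0b$ and $\gamma_2(V_2)\leq c_0b$ for an absolute constant $c_0$.

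\begin{lemma}\label{lem:lower}
Let $\CC$ be finite, with $\mu(C\triangle C')\geq\eta$ for distinct $C,C'\in\CC$. If $\eta m\geq64$, then $\mathcal R_m(\CC)\gtrsim\min\{\eta,\gamma_2(\CC)/\sqrt m\}$.
\end{lemma}

\begin{proof}
We may assume that $|\CC|\leq e^{\eta m/32}$. Otherwise, pass to a subfamily of cardinality $\lfloor e^{\eta m/32}\rfloor$, which has $\gamma_2\gtrsim\eta\sqrt m$ by \eqref{eq:sud}.

By Chernoff's inequality, with probability at least $1-|\CC|^2e^{-\eta m/8}\geq1/2$, all pairs satisfy $\P_m(C\triangle C')\geq\mu(C\triangle C')/2$. Fix such a sample and apply the theorem above to the vectors $(1_C(X_i))_{i\leq m}$. Let $v_C$ be the component in $V_2$.

Suppose that $c_0b\leq\eta m/8$. For $C\neq C'$, the set $I=\{i:X_i\in C\triangle C'\}$ has at least $\eta m/2$ elements. Hence
\[ \|v_C-v_{C'}\|_2\geq\frac{|I|-2c_0b}{\sqrt{|I|}}\geq\frac{\sqrt{|I|}}2\gtrsim\sqrt{m\,\mu(C\triangle C')}, \]
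and so $\sqrt m\,\gamma_2(\CC)\lesssim\gamma_2(V_2)\lesssim b$. In either case $b\gtrsim\min\{\eta m,\sqrt m\,\gamma_2(\CC)\}$.
\end{proof}

\begin{definition}
A \emph{tree} of depth $J$ in a metric space is a finite non-empty set $S$ with successively finer partitions $\PP_0=\{S\},\PP_1,\dots,\PP_J$. We require that $\PP_J$ consists of singletons, and that distinct cells of $\PP_j$ are at distance at least $8^{-j}$. The \emph{children} of a cell of $\PP_{j-1}$ are the cells of $\PP_j$ that it contains. Let $N_j(x)$ be the number of children of the cell of $\PP_{j-1}$ containing $x$. The \emph{$\alpha$-value} of the tree is
\[ \min_{x\in S}\sum_{j=1}^J\phi\big(8^{-j}\log^{1/\alpha}N_j(x)\big). \]
\end{definition}

\begin{lemma}\label{lem:tree}
Let $T$ be a finite metric space of diameter at most $1$, and let $J\geq1$ be such that distinct points are more than $6\cdot8^{-J}$ apart. Then $T$ contains a tree of depth $J$ whose $\alpha$-value $\mathcal V$ satisfies $\gamma_\alpha^*(T)\lesssim1+\mathcal V$.
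\end{lemma}

The proof is in the appendix.

To extend a construction from a tree to all of $T$, we use cut-off functions. Suppose that distinct cells of $\PP_j$ are at $d$-distance at least $\delta_j$, where $\delta_{j+1}\leq\delta_j/8$. For $1\leq j\leq J$, $P\in\PP_j$ and $x\in T$, set
\[ \chi_{j,P}(x)=\min\big\{1,(2-8d(x,P)/\delta_j)_+\big\}. \]
This function is $8/\delta_j$-Lipschitz and coincides with $1_P$ on $S$. For fixed $j$, the supports are disjoint.

\begin{lemma}\label{lem:bump}
For each $x\in T$, at most one pair $(j,P)$ has $0<\chi_{j,P}(x)<1$. Moreover,
\[ \sum_{j,P}\delta_j|\chi_{j,P}(x)-\chi_{j,P}(y)|\lesssim d(x,y). \]
\end{lemma}

\begin{proof}
If $0<\chi_{j,P}(x)<1$, then $d(x,S)=d(x,P)\in(\delta_j/8,\delta_j/4)$. This determines $j$, and then $P$. So at most two terms of the sum involve a value other than $0$ or $1$, and each is at most $8d(x,y)$. Every other non-zero term equals $\delta_j$, and the Lipschitz bound forces $\delta_j\leq8d(x,y)$. There are at most two such terms for each $j$, and the $\delta_j$ decay geometrically.
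\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(ii)}

Let $U$ be uniform on $(0,1)$ and set $W=r(U)>0$. Since $\omega$ is subadditive, $W$ lies in any interval of length $a$ with probability at most $\omega(a)$.

Let $K_0=K_0(\alpha)$ be a large constant. If $\eps^2m\leq K_0$, take $h_x=W$ for all $x$ and use \eqref{eq:rad}. From now on let $\eps m\geq\eps^2m>K_0\geq3$. Since $m<M(\eps)$, one of the following two cases occurs.

\vspace{0.5em}\noindent
\emph{Case 1: $\Gamma(\eps)>\eps^2m/3$.}

Choose a finite set that is $\eps$-separated for $\rho$ and witnesses this inequality. Apply Lemma \ref{lem:tree} to it with exponent $2$, the metric $\sqrt\rho$, and the first $J$ for which $6\cdot8^{-J}<\sqrt\eps$. Put $p_j=64^{-j}$, and note that $p_J\gtrsim\eps$. As $K_0$ is large, we obtain a tree $S$ with
\begin{equation}\label{eq:val1}
\min_{x\in S}\sum_{j=1}^J\sqrt{p_j\log N_j(x)}\gtrsim\eps\sqrt m.
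\end{equation}
Distinct cells of $\PP_j$ are at $\rho$-distance at least $p_j$, and hence at $d$-distance at least $\delta_j=\tau(p_j)$. Set $r_j=r(p_j)$. Both $r_j$ and $\delta_j$ decrease by a factor of at least $64$ at each step.

Let $E_j=\{p_{j+1}<U\leq p_j\}$. Let $Y_{j,P}$ be independent and uniform on $\{0,1\}$, and independent of $U$. For $x\in T$ define
\[ \xi_j(x)=\sum_{P\in\PP_j}Y_{j,P}\chi_{j,P}(x),\qquad h_x=W-2\sum_{j=1}^Jr_j1_{E_j}\xi_j(x). \]

Each $\xi_j$ is $16/\delta_j$-Lipschitz, and $r_j/\delta_j\leq\log^{1/\alpha}(e/U)$ on $E_j$. Thus
\[ |h_x-h_y|\leq32\log^{1/\alpha}(e/U)\,d(x,y), \]
which gives Assumption \ref{ass}(a).

For (b), condition on the $Y_{j,P}$ and fix an interval of length $a$. Each of the following four parts of the probability space contributes at most $\omega(a)$ to the probability that $h_x$ lies in it.
\begin{itemize}
\item The part on which $h_x=W$.
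\item The set $E_j$ with $0<\xi_j(x)<1$. There is at most one by Lemma \ref{lem:bump}, and on it $h_x$ is a translate of $W$.
\item The union of the $E_j$ with $r_j\leq a$, on which $W\leq a$.
\item The union of the $E_j$ with $\xi_j(x)=1$ and $r_j>a$. On such a set, $h_x=W-2r_j\in[-2r_j,-r_j]$. These ranges are more than $a$ apart, so the interval meets at most one of them.
\end{itemize}
Hence (b) holds with $D=4$.

Now let $C_x=\{h_x\leq0\}$ and $\CC=\{C_x:x\in S\}$. For $x\in S$, let $P_j(x)$ be its cell in $\PP_j$. Then $C_x\cap E_j=E_j\cap\{Y_{j,P_j(x)}=1\}$. If $j$ is the first level that separates $x,y\in S$, it follows that $\mu(C_x\triangle C_y)\geq p_j/4\gtrsim\eps$.

Consider $G_x=\sum_j\sqrt{p_j}\,g_{j,P_j(x)}$, with independent standard gaussian variables $g_{j,P}$. We have $\E(G_x-G_y)^2\lesssim\mu(C_x\triangle C_y)$, so generic chaining gives $\E\max_xG_x\lesssim\gamma_2(\CC)$. On the other hand, descend the tree by always choosing the child with the largest $g_{j,P}$. The expected maximum of $N$ independent standard gaussian variables is at least $c\sqrt{\log N}$, so \eqref{eq:val1} gives $\E\max_xG_x\gtrsim\eps\sqrt m$. Lemma \ref{lem:lower} and \eqref{eq:rad} now yield $\E Z_m(\HH)\gtrsim\eps$.

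\vspace{0.5em}\noindent
\emph{Case 2: $\Lambda(\eps)>\eps m/3$.}

Write $r=r(\eps)$, choose a set $B$ that witnesses the inequality, and apply Lemma \ref{lem:tree} to $(B,d/2r)$. We obtain a tree $S$ of $\alpha$-value at least $c(\eps m)^{\beta/\alpha}$, for which we may take $\delta_j=r8^{-j}$.

Let $\sigma$ be a random sign, and let the $Y_{j,P}$ now be symmetric with $\P(|Y_{j,P}|\geq u)=\exp(-u^\alpha)$. These variables and $U$ are independent. For $x\in T$ define
\[ h_x=\sigma W+\sum_{j,P}\delta_j\chi_{j,P}(x)Y_{j,P}. \]
Assumption \ref{ass}(a) follows from Lemma \ref{lem:bump}, and (b) follows by conditioning on everything except $W$. By symmetry, $\P(h_x>0)=1/2$ for every $x$. We shall find a point $x\in S$, depending on the sample, for which too many sample values are positive. Denote the sample by $(U_i,\sigma_i,(Y^i_{j,P}))_{i\leq m}$.

Let $R=1+4\E|Y_{j,P}|$ and $k=\lfloor\kappa\eps m\rfloor$. Here $\kappa=\kappa(\alpha)\leq1/2$ is small, and $K_0\geq8/\kappa$, so that $k\geq1$. Call step $j$ of a branch \emph{wide} if $\log N_j\geq4k+j$. This is a deterministic property of the cell from which the step starts. The steps that are not wide contribute at most
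\[ \sum_{j\geq1}\phi\big(8^{-j}(4k+j)^{1/\alpha}\big)\lesssim k^{\beta/\alpha} \]
to the value of the tree. If $\kappa$ is small enough, every branch therefore satisfies
\begin{equation}\label{eq:val2}
\sum_{j\text{ wide}}\phi(a_j)>4k^{\beta/\alpha},\qquad\text{where } a_j=\frac{8^{-j}}{R}\left(\frac{\log N_j}4\right)^{1/\alpha}.
\end{equation}

By Chebyshev's inequality, with probability at least $1/2$ there are $k$ indices with $U_i\leq\eps$, that is, with $W_i\leq r$. Condition on such $U_1,\dots,U_m$, and let $I$ consist of the first $k$ of these indices.

We claim that at each wide step one can choose $w_j\in[0,\infty)^I$, knowing only the branch up to the current cell, so that along every branch
\begin{equation}\label{eq:push}
\|w_j\|_\alpha\leq a_j\qquad\text{and}\qquad\sum_{j\text{ wide}}w_{j,i}\geq1\quad\text{for all }i\in I.
\end{equation}
For $\alpha\geq1$, take $w_{j,i}=a_jk^{-1/\alpha}$. For $\alpha<1$, call an index \emph{unfinished} while it has received a total of less than $1$. If $a_j\geq1$, give $1$ to each of $\lfloor a_j^\alpha\rfloor$ unfinished indices, or to all of them if there are fewer. If $a_j<1$, give $a_j$ to one unfinished index, if there is one. Suppose that some index is never finished. Then each step of the first kind finishes at least $\phi(a_j)/2$ indices, while the steps of the second kind give less than $2$ in total to each index. Hence $\sum\phi(a_j)\leq4k$, contradicting \eqref{eq:val2}. This proves the claim.

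Now descend the tree. At a step that is not wide, move to the first child. At a wide step, move to the first child $P$ such that
\[ Y^i_{j,P}\geq R8^jw_{j,i}\quad\text{for all } i\in I, \]
and declare failure if there is none. Given the past, the children qualify independently, each with probability at least $2^{-k}N_j^{-1/4}\geq N_j^{-1/2}$. So step $j$ fails with probability at most $\exp(-N_j^{1/2})\leq\exp(-e^{2+j/2})$. With probability at least $1/2$, the descent reaches a point $x\in S$.

Condition further on all the $Y^i_{j,P}$ for which $i\in I$ and the step leading to $P$ is wide, and suppose that the descent succeeds. This determines $x$, and the remaining variables keep their joint law. For $i\notin I$, the conditional probability that $h_x(X_i)>0$ is $1/2$. For $i\in I$, the wide steps contribute at least $Rr$ to $h_x(X_i)$ by \eqref{eq:push}, and $\sigma_iW_i\geq-r$. The contribution of the other steps has expected absolute value at most $(R-1)r/4$. So $h_x(X_i)>0$ with conditional probability at least $3/4$.

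The conditional expectation of $\P_m(h_x>0)-\frac12$ is therefore at least $k/4m$. It follows that $\E Z_m(\HH)\geq k/16m\gtrsim\eps$.

\vspace{0.5em}\noindent
\emph{Normalization.}
Finally, let $T\subset S^{n-1}$, $\omega(a)=a$ and $\alpha\leq2$. In all the constructions above, $\|h_x\|_{L_p}\lesssim p^{1/\alpha}$. Let $G$ be a standard gaussian vector and let $\vartheta$ be uniform on $\{0,1\}$, independent of each other and of everything else. Set
\[ h'_x=\vartheta h_x+(1-\vartheta)\inr{G,x},\qquad v_x^2={\rm Var}(h'_x),\qquad\tilde h_x=\frac{h'_x-\E h'_x}{v_x}. \]
In the Rademacher average of the sub-level sets of $(h'_x)$, apply Jensen's inequality first to the signs with $\vartheta_i=0$ and then to the $\vartheta_i$. This shows that the average is at least $\frac12\mathcal R_m(\CC_\HH)$. Since $\tilde h_x$ and $h_x'$ have the same sub-level sets, \eqref{eq:rad} gives $\E Z_m\gtrsim\eps$ for the class $(\tilde h_x)$.

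We have $v_x\sim1$ and $|v_x-v_y|\lesssim\|x-y\|_2$. Therefore the densities remain bounded, $\|\tilde h_x\|_{L_p}\lesssim p^{1/\alpha}$, and $\|\tilde h_x-\tilde h_y\|_{L_p}\lesssim p^{1/\alpha}\|x-y\|_2$. Restricting to $\{\vartheta=0\}$, and using that $x$ and $y$ are unit vectors,
\[ \|\tilde h_x-\tilde h_y\|_{L_2}^2\geq\frac12\left\|\frac x{v_x}-\frac y{v_y}\right\|_2^2\geq\frac{\|x-y\|_2^2}{2v_xv_y}. \]
Thus $(\tilde h_x)$ is $\alpha$-regular and has the required metric. \qed

\subsection{Proof of Corollary \ref{cor}(ii)}\label{sec:ex}

Let $\mathcal I$ be a finite set of non-negative integers, and let $(\delta_s)_{s\in\mathcal I}$ be positive numbers with $a^2:=1-\sum\delta_s^2\geq1/2$, where $a>0$. For orthonormal vectors $e_0$ and $e_{s,i}$, define
\[ A=\Big\{ae_0+\sum_{s\in\mathcal I}\delta_se_{s,i_s}:1\leq i_s\leq2^{2^{s+1}}\Big\}. \]
The sets $\{x\in A:i_l=1\text{ for all }l\geq s-1\}$ form an admissible sequence, which shows that
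\[ \gamma_\alpha(A)\lesssim\sum_{s\in\mathcal I}2^{s/\alpha}\delta_s. \]
Conversely, let $(A_s)$ be any admissible sequence and let $x$ be uniform on $A$. For $s\in\mathcal I$, with probability at least $1/2$ no point of $A_s$ has the same index $i_s$ as $x$. Hence, for non-negative non-decreasing functions $f_s$,
\begin{equation}\label{eq:prod}
\max_{x\in A}\sum_sf_s\big(d(x,A_s)\big)\geq\frac12\sum_{s\in\mathcal I}f_s(\delta_s).
\end{equation}

Let $\eps$ be small. Each of the following choices has $\gamma_\alpha(A)\lesssim\gamma$, and the lower bounds follow from \eqref{eq:prod}.

If $\alpha>1$, take a single index $s$, with $\delta_s=\tau(\eps)$ and $2^s\sim(\gamma/\eps)^\alpha\ell$. Then $A$ is $\eps$-separated for $\rho$, and $\Gamma(\eps)\gtrsim2^s\eps\sim\gamma^\alpha\eps^{1-\alpha}\ell$.

If $\alpha<1$, take $\delta_s=\eps2^{-s/\alpha}$ for $0\leq s\leq\gamma/\eps$. Then $A$ has diameter at most $2\eps$, and $\Lambda(\eps)\gtrsim\gamma/\eps$.

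If $\alpha=1$, take
\begin{equation}\label{eq:choice}
\delta_s=\frac{\gamma}{\ell2^s},\qquad\mathcal I=\{s\geq0:\eps\leq\delta_s\leq\sqrt\eps\},
\end{equation}
so that $|\mathcal I|\sim\ell$. Since $\tau(u)\leq u$, the set $A$ is $\eps$-separated for $\rho$. For $s\in\mathcal I$ we have $\delta_s\ell/4\leq\eps^{1/4}$, and hence $\tau(\delta_s\ell/4)\leq\delta_s$. So points at distance at least $\delta_s$ have $\rho\geq\delta_s\ell/4$, and
\[ \sqrt{\Gamma(\eps)}\gtrsim\sum_{s\in\mathcal I}\sqrt{2^s\delta_s\ell}\sim\ell\sqrt\gamma. \]
In all three cases, $M(\eps)\gtrsim M_\alpha(\gamma,\eps)$. \qed

\subsection{Proof of Theorem \ref{thm:lin}(ii)}

Let $\theta=\frac1\alpha-\frac12$ and $\eps=\sqrt{\Delta_0}$. Then $\eps$ is small and $\eps^2m\sim\gamma\ell^{1+\theta}$. Let $A$ be given by \eqref{eq:choice}, so that $\gamma_1(A)\lesssim\gamma$, and put $b=\eps^{1/4}$.

Let $g$ be a standard gaussian variable, and let $G$ be an independent standard gaussian vector in $e_0^\perp$. Define
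\[ X=ge_0+\lambda G,\qquad\lambda=\begin{cases}\ell^\theta&\text{if }|g|\leq b,\\ \lambda_0&\text{otherwise},\end{cases} \]
where $\lambda_0\in[1/2,1]$ is chosen so that $\E\lambda^2=1$. Then $X$ is isotropic. Since $\|\lambda\|_{L_p}\leq1+\ell^\theta b^{1/p}\lesssim p^\theta$, every unit vector $x$ satisfies $\|\inr{X,x}\|_{L_p}\lesssim p^{\theta+1/2}=p^{1/\alpha}$. The law of $\inr{X,x}$ is dominated by the sum of two gaussian laws, each of variance at least $1/4$. So its density is bounded by an absolute constant.

Let $x=ae_0+x'$ and $y=ae_0+y'$ be distinct points of $A$, and set
\[ \zeta=\frac{\ell^\theta}{2a}\inr{G,x'+y'},\qquad\xi=\frac{\ell^\theta}{2a}\inr{G,x'-y'}. \]
If $|g|\leq b$ and $|g+\zeta|<|\xi|$, then $\inr{X,x}$ and $\inr{X,y}$ have opposite signs. The standard deviations of $\zeta$ and $\xi$ are at most $c\ell^\theta\sqrt\eps$, which is much smaller than $b$. So with probability at least $1/4$, we have both $|\zeta|+|\xi|\leq b$ and $|\xi|\geq\|\xi\|_{L_2}$. Integrating in $g$ on this event, the half-spaces $C_x=\{\inr{\cdot,x}\leq0\}$ satisfy
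\[ \mu(C_x\triangle C_y)\gtrsim\ell^\theta\|x-y\|_2\geq\eps. \]
By \eqref{eq:prod},
\[ \gamma_2(\{C_x:x\in A\})\gtrsim\sum_{s\in\mathcal I}\sqrt{2^s\delta_s\ell^\theta}\sim\sqrt{\gamma\ell^{1+\theta}}\sim\eps\sqrt m. \]
Since $\eps m\geq1/\eps$ is large, Lemma \ref{lem:lower} and \eqref{eq:rad} give $\E Z_m\gtrsim\eps$. \qed

\appendix
\section{A majorizing measures type bound}

We prove Lemma \ref{lem:tree} by adapting the greedy partitioning of \cite{Tal92}, in the form with labels presented in \cite{vH}, to the function $\phi$.

Let $\mathcal V$ be the largest $\alpha$-value of a tree of depth $J$ in $T$. For $0\leq j\leq J$, let $\mathcal V_j(x)$ be the largest value among the trees that lie in the closed ball $B(x,8^{-j})$ and for which $\PP_j$ has one cell. Then $\mathcal V_0(x)=\mathcal V$, and we also put $\mathcal V_{-1}(x)=\mathcal V$.

Construct partitions $\mathcal A_j$ of $T$, starting from $\mathcal A_0=\{T\}$. To split $A\in\mathcal A_{j-1}$, choose $y_1\in A$ that maximizes $\mathcal V_j$, and remove the cell $A\cap B(y_1,3\cdot8^{-j})$. Repeat with the remainder to obtain $y_2,y_3,\dots$. The cells of $\mathcal A_j$ have diameter at most $6\cdot8^{-j}$, so $\mathcal A_J$ consists of singletons. Write $i_j(x)=i$ if $x$ lies in the $i$-th cell removed from its parent.

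Fix $x$ and let $i=i_j(x)$. For each $l\leq i$, take a tree that attains $\mathcal V_j(y_l)$. Its value is at least $\mathcal V_j(x)$, because $x$ was available when $y_l$ was chosen. These $i$ trees are at mutual distance at least $8^{-j}$. Their union is therefore a tree in which $\PP_{j-1}$ has one cell, with $i$ children. It lies within distance $49\cdot8^{-j}\leq8^{2-j}$ of $x$. Hence
\[ \mathcal V_{j-2}(x)\geq\phi\big(8^{-j}\log^{1/\alpha}i_j(x)\big)+\mathcal V_j(x). \]
Sum over $j$, and set $\lambda_j(x)=\log_2(4i_j(x)^2)$. We obtain
\begin{equation}\label{eq:labels}
\sum_{j=1}^J\phi\big(8^{-j}\lambda_j(x)^{1/\alpha}\big)\lesssim1+\mathcal V.
\end{equation}

The number $n_j(x)=\sum_{l=1}^j\lambda_l(x)$ depends only on the cell of $\mathcal A_j$ containing $x$. Since $\sum_{i\geq1}1/(4i^2)\leq1/2$, the sum of $2^{-n_j}$ over all cells of all levels $j\geq0$ is at most $2$. Let $T_s$ contain one point of each cell with $n_j\leq2^s-1$. Then $|T_s|\leq2^{2^s}$ and $|T_0|=1$.

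Fix $x$ and $s$. If $n_J(x)\leq2^s-1$, then $x\in T_s$. Otherwise, let $j\geq1$ be the first index with $n_j(x)>2^s-1$. Then $d(x,T_s)\leq48\cdot8^{-j}$ and $2^s\leq2n_j(x)$. Grouping the indices $s$ according to $j$ and summing geometric series,
\[ \sum_s\phi\big(2^{s/\alpha}d(x,T_s)\big)\lesssim\sum_{j=1}^J\phi\big(8^{-j}n_j(x)^{1/\alpha}\big). \]
Finally, $n_j\lesssim\max_{l\leq j}2^{\alpha(j-l)}\lambda_l$, and so
\[ \phi\big(8^{-j}n_j^{1/\alpha}\big)\lesssim\sum_{l\leq j}4^{-\beta(j-l)}\phi\big(8^{-l}\lambda_l^{1/\alpha}\big). \]
Summing over $j$ and using \eqref{eq:labels} gives $\gamma_\alpha^*(T)\lesssim1+\mathcal V$. \qed

\end{document}
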